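# The price of teaching a black box

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hsu, Poulis and Zhu (2019) showed that a teacher who does not know the learner's hypothesis class $\mathcal H$ can still come within a factor $O(\log|\mathcal X|\cdot\log|\mathcal H|)$ of the optimal teaching set. This factor grows without limit with the instance space $\mathcal X$. We determine when the dependence on $\mathcal X$ can be removed, and what takes its place.

It can be removed exactly for classes of finite Littlestone dimension. A single randomized teacher, told nothing about the learner, uses $\tilde O(t\,\tau\,d\,d^*)$ examples on any instance space. Here $t$ is the optimal teaching set size, $\tau$ is essentially the threshold dimension, and $d,d^*$ are the VC dimension and its dual. This product is optimal up to logarithmic factors whenever $t\ge4$ and $d,d^*$ are at least logarithmic in $\tau$. Randomness is essential: the optimal cost for deterministic teachers is $t^{\Theta(\tau)}$.

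## 1. Introduction

A teacher who knows how a student thinks can be very brief. The classical formalization is due to Goldman & Kearns (1995) and Shinohara & Miyano (1991). Let $\mathcal H$ be a class of functions $h:\mathcal X\to\{0,1\}$, let $h^*\in\mathcal H$ be the target, and write

$$\Delta(h)=\{x\in\mathcal X: h(x)\ne h^*(x)\}$$

for the *error set* of $h$. A *teaching set* is a set of points that meets every nonempty error set. If the smallest one has size $t$, then a teacher who knows $\mathcal H$ needs just $t$ examples.

Dasgupta et al. (2019) asked what happens when $\mathcal H$ is hidden. In each round of their protocol, the learner hands over some $h\in\mathcal H$ that agrees with all examples so far. If $h=h^*$, teaching is complete. Otherwise the teacher inspects the predictions of $h$ and supplies one or more examples $(x,h^*(x))$. The *cost* is the total number of examples. The class is fixed before the teacher tosses any coins, but the learner's choices within it may depend on the whole history.

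For finite $\mathcal X$, they achieved cost $O(t\log|\mathcal X|\log|\mathcal H|)$. This guarantee deteriorates as more data becomes available, even if the learner and $t$ stay the same. It says nothing about infinite spaces such as strings or real vectors. We address two questions.

- Which learners can be taught as black boxes at a cost that does not depend on the size of the instance space?
- For these learners, how many examples does the teacher's ignorance cost?

### 1.1. Contributions

The answers depend on the following structure. A *ladder* of length $k$ consists of $h_1,\dots,h_k\in\mathcal H$ and $x_1,\dots,x_k\in\mathcal X$ such that

$$x_j\in\Delta(h_i)\iff i\le j .$$

Let $\tau$ be the supremum of the lengths of ladders. Let $d$ be the VC dimension of $\mathcal H$. Let $d^*$ be its dual VC dimension: the largest number of hypotheses on which the points of $\mathcal X$ realize every label pattern.

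Our main result is a teacher that knows none of these quantities and has expected cost

$$O\big(t\,\tau\,d\,d^*\log^4(2t\tau)\big)$$

on every instance space (Theorem 6). We also prove that every teacher can be forced to pay

$$\Omega\big(t\,\tau\,d\,d^*/\log^4(2\tau)\big),$$

provided $t\ge4$ and $C\log(2\tau)\le d,d^*\le\tau$ for an absolute constant $C$ (Theorem 11). The worst-case costs are summarized below.

| Teacher | Cost |
|---|---|
| Knows $\mathcal H$ | $t$ |
| Black box, $t=1$ | $\Theta(\tau)$ |
| Black box, deterministic, $t\ge2$, $\tau\ge5$ | $t^{\Theta(\tau)}$ |
| Black box, randomized, in the range above | $\tilde\Theta(t\,\tau\,d\,d^*)$ |

In terms of $t$ and $\tau$ alone, the last line is $\tilde\Theta(t\tau^3)$. So the cost is linear in $\tau$ when one example would suffice for an informed teacher, and cubic when four would.

A characterization follows (Corollary 10). Learners that use a given class, in an unknown representation, can be taught at a cost depending only on $t$ if and only if the class has finite Littlestone dimension. That is, black-box teachability is equivalent to online learnability.

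### 1.2. From finite to arbitrary instance spaces

We assume $\mathcal H\neq\{h^*\}$, replace $d^*$ by $1$ if it is $0$, and write $\lg=\log_2$ and $[n]=\{1,\dots,n\}$.

When $h^*\equiv0$, the parameter $\tau$ is the *threshold dimension* of $\mathcal H$. For other targets, splitting the points by their target labels shows that each of the two quantities is at most one more than twice the other. The definitions then give

$$d\le\tau,\qquad d^*\le2\tau+1 .$$

The threshold dimension is finite if and only if the dimension of Littlestone (1988) is finite (Shelah, 1990; see Alon et al., 2019, Theorem 3).

Our teachers use the learner's classifiers in two ways. They evaluate them at points, and they *search*: given a Boolean combination of the error sets seen so far, they obtain a point in it or learn that it is empty. On an infinite space we take search as a primitive. On a finite space it amounts to probing every point, which Dasgupta et al. show to be unavoidable, and our teachers then run in expected polynomial time. All our lower bounds use finite spaces and let the teacher see each error set in full.

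### 1.3. Related work: black-box teaching and online covering

The teacher of Dasgupta et al. simulates the online set cover algorithm of Alon et al. (2009). It begins by putting weight $1/|\mathcal X|$ on each point, which is the source of the factor $\log|\mathcal X|$. Cicalese et al. (2020) refine the analysis for finite spaces, and treat unrealizable targets and less adversarial learners.

We keep the device of doubling weights. It was combined with $\epsilon$-nets by Clarkson (1995) and Brönnimann & Goodrich (1995). Online hitting set has also been studied for structured, known set systems (Even & Smorodinsky, 2014; Zhou et al., 2026). Rounding by $\epsilon$-nets was proposed in that setting in a since-withdrawn preprint of Bhore et al. (2026).

A learner sees the teacher's random choices, and sampling bounds based on VC dimension can fail against such an adversary (Ben-Eliezer & Yogev, 2020). We avoid this by resampling over dyadic intervals. The idea goes back to Bentley & Saxe (1980), and Braverman et al. (2021) observed its robustness to adaptivity.

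### 1.4. Related work: ladders and oracles

Ladders have been used before to show that interactive procedures stop. Fabiański et al. (2019) use them for domination problems. Assos et al. (2023) use them for online learning and game solving with oracle access to a class, obtaining for instance a mistake bound exponential in the threshold dimension. In teaching, we show that an exponential dependence is unavoidable for deterministic strategies and avoidable for randomized ones.

Our bookkeeping in Section 3 resembles the experts indexed by mistake times of Ben-David et al. (2009). Our lower bounds use random colorings to break up long ladders, as Alon et al. (2020) did in studying closure properties of the threshold dimension.

## 2. Two obstacles to black-box teaching

If $t=1$, there is a simple strategy: always supply a point that lies in all the error sets seen so far. Such a point exists, and the learner's hypotheses form a ladder with these examples. The cost is therefore at most $\tau$.

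Our first example shows that this cannot be improved by more than a constant factor. The second shows that nothing so simple works when $t\ge2$.

### 2.1. Example 1: Thresholds on a hidden feature

Let $\mathcal X=[2k]^k$ and $h^*\equiv0$. Given a secret $v^*\in\mathcal X$, define the *level* $\ell(v)$ to be the length of the longest common prefix of $v$ and $v^*$. The class consists of $h^*$ and $h_0,\dots,h_{k-1}$, where

$$\Delta(h_j)=\{v:\ell(v)\ge j\}.$$

These sets are nested and all contain $v^*$, so $t=d=d^*=1$ and $\tau=k$.

**Theorem 1** *For every teacher, there are a secret $v^*$ and a learner for which the expected cost is at least $k/2$.*

PROOF: Draw $v^*$ uniformly. Call the $j$th example *lucky* if its $j$th coordinate is $v_j^*$. After $j<k$ examples, none of them lucky, all have level below $j$, and the learner returns $h_j$. Otherwise it returns $h^*$.

Everything seen before the $j$th example depends on the secret only through $v_1^*,\dots,v_{j-1}^*$. So that example is lucky with probability $1/(2k)$. With probability at least $1/2$ no example is lucky, and then $k$ examples are needed. □

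Here the cost is linear in $|\mathcal H|$, and so exponential in the Littlestone dimension. This is why our quantitative bounds are stated in terms of $\tau$.

### 2.2. Example 2: Scrambled rules

The following lemma is used again in Section 5.

**Lemma 2** *Let $R$ and $Q$ be finite sets and let $p\ge2$. Let $\alpha\ge2\log_p|R|+2$ and $\beta>2\log_p|Q|$ be integers. There is a table $f:R\times Q\to[p]$ such that, for any $\alpha$ distinct columns, fewer than $\beta$ rows are constant on those columns.*

PROOF: A uniformly random table fails with probability at most

$$|R|^\beta|Q|^\alpha p^{-\beta(\alpha-1)}=(p|R|)^\beta\,|Q|^\alpha\,p^{-\alpha\beta}<1.\qquad\square$$

**Theorem 3** *Let $t\ge2$, $b\ge1$, $\mathcal X=[t^b]\times[t]$ and $h^*\equiv0$. For every deterministic teacher, there is a class with a teaching set of size $t$ and with $\tau\le4b+1$ on which the cost can be forced to be at least $t^b$.*

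PROOF: Put $n=t^b$. Take $f:[n]\times[n]\to[t]$ from Lemma 2, with $\alpha=2b+2$ and $\beta=2b+1$. Simulate the teacher, and after $j<n$ examples answer with the error set

$$\{(z,f(z,j+1)) : z\text{ is not the first coordinate of any example so far}\}.$$

This set is nonempty and avoids all the examples. Let $\mathcal H$ consist of $h^*$ and these answers. Since the teacher is deterministic, the same run occurs when $\mathcal H$ is fixed in advance.

Some $z$ is untouched by the first $n-1$ examples, and $\{z\}\times[t]$ is a teaching set.

In a ladder of length $\alpha+\beta-1=4b+2$, the last $\beta$ points would lie in each of the first $\alpha$ error sets. Distinct points of one error set have distinct first coordinates. We would thus have $\beta$ rows of $f$ that are constant on $\alpha$ columns, which is impossible. □

## 3. Teaching by growing ladders

When $t>1$, the teacher would like to build one ladder for each point of the optimal teaching set. It does not know these points, so we build a ladder for *every* point. Points that have behaved alike so far can share their ladder, which keeps the number of ladders finite.

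### 3.1. A deterministic teaching procedure

The teacher maintains a finite partition of $\mathcal X$ into *cells*, a list of points $L(C)$ for each cell $C$, and a *pool* of points. Initially there is a single cell with an empty list, and the pool is empty. Figure 1 shows how an error set is processed.

> REFINE($\Delta$). For each current cell $C$ such that $C$ meets $\Delta$ and $L(C)$ does not:
>
> 1. Pick any $y\in C\cap\Delta$, and add it to the pool if it is not already there.
> 2. Make $C\cap\Delta$ a cell, whose list is $L(C)$ followed by $y$.
> 3. If $C\setminus\Delta$ is nonempty, keep it as a cell with list $L(C)$.

*Figure 1. Extending the ladders.*

**Theorem 4** *The teacher that calls* REFINE *on each error set, and supplies every picked point as an example, has cost at most $(et)^\tau$.*

Together with Theorem 3, this shows that the optimal deterministic cost is $t^{\Theta(\tau)}$.

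### 3.2. Proof of Theorem 4

The next lemma holds whether or not the picked points are shown to the learner. We will rely on this in Section 4.

**Lemma 5** *Apply* REFINE *to any sequence $\Delta_1,\dots,\Delta_n$ of nonempty error sets of hypotheses in $\mathcal H$. Then:*

*(a) Every list has length at most $\tau$.*

*(b) There is a set $U$ of at most $t\tau$ points such that each $\Delta_s$ contains a point of $U$ that is in the pool by the end of the $s$th call.*

*(c) The pool has at most $n(n+2)^{d^*}$ points.*

PROOF: (a) We claim that for each cell $C$ with list $y_1,\dots,y_k$, there are hypotheses $h'_1,\dots,h'_k$ that form a ladder with the list and whose error sets all contain $C$. This is preserved when a cell shrinks. Suppose $y$ is appended in response to $\Delta(h)$. Then $y$ lies in $\Delta(h)$ and in every $\Delta(h'_i)$, while $y_1,\dots,y_k$ lie outside $\Delta(h)$. So $h$ and $y$ extend the ladder, and the new cell lies in all $k+1$ error sets.

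(b) Let $L_s(x)$ be the list of the cell containing $x$ after $s$ calls. It is a prefix of $L_n(x)$. If $x\in\Delta_s$, then $L_s(x)$ meets $\Delta_s$ by construction. So we can take $U=\bigcup_{x\in T}L_n(x)$, where $T$ is an optimal teaching set.

(c) Two points share a cell if $h^*$ and each of the $n$ hypotheses label them alike. Sauer's lemma (Sauer, 1972) says that a class of VC dimension at most $d^*$ realizes at most $(m+1)^{d^*}$ patterns on $m$ arguments. Applied to the dual class, it shows that there are never more than $(n+2)^{d^*}$ cells. Each call picks at most one point per cell. □

Now suppose that every picked point is supplied. Each new error set then misses all lists, so it lengthens the list of some $x\in T$. By (a), there are at most $t\tau$ calls.

Label each cell by the set of rounds in which its list was lengthened. By induction, distinct cells have distinct labels, and every pick creates a label that has not appeared before. The number of picks is therefore at most $\sum_{j\le\tau}\binom{t\tau}{j}\le(et)^\tau$. This proves Theorem 4.

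## 4. Teaching by sampling from the ladders

The pool may be exponentially large, but by Lemma 5 it contains $t\tau$ points that refute every hypothesis the learner has offered. We therefore treat it as a growing, finite substitute for $\mathcal X$, and reveal only a small random part of it.

### 4.1. A universal teaching procedure

The teacher is shown in Figure 2. It works in stages, each with a guess $\hat d$ of the VC dimension.

Points outside the pool have weight zero, and $w(A)$ denotes the total weight of a set $A$. For an integer $s\ge1$, let $s^-$ be $s$ minus the largest power of two dividing $s$. The absolute constant $c$ is specified before Lemma 9.

> For $\hat d=1,2,4,\dots$, run the following stage.
>
> Reset the cells, lists and pool, and set $w_0\equiv0$. For $s=1,2,\dots$:
>
> 1. Let $\Delta_s$ be the error set of the learner's current hypothesis. If it is empty, halt.
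> 2. If $w_{s-1}(\Delta_s)>\lg s$, abandon this stage.
> 3. Call REFINE($\Delta_s$). The $j$th point to enter the pool in this stage starts with weight $1/(j(j+1))$.
> 4. Double the weight of every pool point in $\Delta_s$. Call the resulting weights $w_s$.
> 5. Let $\mu_s=w_s-w_{s^-}$ and $M_s=\mu_s(\mathcal X)$. Supply as examples
> $$\big\lceil c\,\hat d\,(M_s+1)\lg\big(32s^2(M_s+1)\big)\big\rceil$$
> independent draws from $\mu_s/M_s$.

*Figure 2. The randomized teacher.*

Weights never decrease within a stage, and step 4 always doubles at least one of them. So $\mu_s/M_s$ is a probability distribution with finite support.

**Theorem 6** *Let $\mathcal X$ be any set, and suppose $t$ and $\tau$ are finite. Against every learner, the teacher of Figure 2 halts with probability one, and its expected cost is*

$$O\big(t\,\tau\,d\,d^*\log^4(2t\tau)\big).$$

### 4.2. Proof of Theorem 6

Put $\Lambda=\lg(2t\tau)$. The first two lemmas hold for every outcome of the teacher's coins.

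**Lemma 7** *If a stage completes $n$ rounds, then $w_n(\mathcal X)\le2+n\lg n$ and $n=O(t\tau d^*\Lambda)$.*

PROOF: In round $s$, the points already in the pool gain total weight $w_{s-1}(\Delta_s)$, which is at most $\lg s$ by step 2. The new points contribute twice their starting weights. All starting weights together sum to at most $1$, which gives the first claim.

By Lemma 5(b), some point is doubled at least $n/(t\tau)$ times. By Lemma 5(c), its starting weight is at least $(n+2)^{-2d^*-2}$. Its final weight is at most $2+n\lg n\le(n+2)^2$. Hence

$$n\le t\tau\,(2d^*+4)\lg(n+2).$$

Since $d^*\le2\tau+1$, the second claim follows. □

**Lemma 8** *A stage with guess $\hat d$ supplies $O(\hat d\,t\tau d^*\Lambda^4)$ examples.*

PROOF: Suppose it completes $n$ rounds. The quantity $M_s$ is the weight added during the rounds in $(s^-,s]$. These intervals have at most $\lg(2n)$ different lengths, and those of equal length are disjoint. Thus

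$$\sum_{s\le n}M_s\le w_n(\mathcal X)\lg(2n)=O\big(n\lg^2(2n)\big).$$

The logarithm in step 5 is $O(\lg(2n))$, so the stage supplies $O(\hat d\,n\lg^3(2n))$ examples. Now apply Lemma 7. □

We use the $\epsilon$-net theorem (Haussler & Welzl, 1987; Blumer et al., 1989) in the following form. There is an absolute constant $c$ with this property. Take any set family of VC dimension at most $d$, any finitely supported distribution, and any $\epsilon,\delta\in(0,1)$. Then, with probability at least $1-\delta$, a sample of at least

$$\frac c\epsilon\Big(d\lg\frac2\epsilon+\lg\frac2\delta\Big)$$

independent draws meets every set in the family that has probability at least $\epsilon$.

**Lemma 9** *Whatever has happened in earlier stages, a stage with $\hat d\ge d$ is abandoned with probability at most $1/4$.*

PROOF: The error sets form a fixed family of VC dimension $d$. Call round $s$ *good* if its sample meets every error set $\Delta$ with $\mu_s(\Delta)\ge1$.

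The measure $\mu_s$ is determined before this sample is drawn. We can therefore apply the $\epsilon$-net theorem conditionally on the past, with $\epsilon=1/(M_s+1)$ and $\delta=1/(8s^2)$. Since $\sum_s1/(8s^2)<1/4$, all completed rounds are good with probability at least $3/4$.

Suppose the rounds before $s$ are good. The learner is consistent, so $\Delta_s$ misses all their samples. Thus $\mu_r(\Delta_s)<1$ for every $r<s$. Starting at $r=s-1$ and repeatedly replacing $r$ by $r^-$ writes $w_{s-1}$ as a telescoping sum of measures $\mu_r$. There is one term for each $1$ in the binary expansion of $s-1$, so there are at most $\lg s$ terms. Hence $w_{s-1}(\Delta_s)\le\lg s$, and the stage is not abandoned in round $s$. □

By Lemma 7 every stage ends, either in success or by being abandoned. Let $d_0<2d$ be the first guess that is at least $d$. The earlier guesses sum to less than $d_0$, and the guess $2^id_0$ is reached with probability at most $4^{-i}$. So the expected sum of all guesses used is at most $3d_0$. Lemma 8 completes the proof of Theorem 6.

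### 4.3. Which classes can be taught

Let $\mathcal G$ be a class on a space $\mathcal Y$, and let $g^*\in\mathcal G$. Say that a learner is *built on* $(\mathcal G,g^*)$ if there are a representation $\phi:\mathcal X\to\mathcal Y$ and a subclass $\mathcal G'\subseteq\mathcal G$ containing $g^*$ such that

$$\mathcal H=\{g\circ\phi:g\in\mathcal G'\},\qquad h^*=g^*\circ\phi .$$

The teacher may know $\mathcal G$, but not $\phi$ or $\mathcal G'$.

**Corollary 10** *The following are equivalent.*

1. *$\mathcal G$ has finite Littlestone dimension.*
2. *Learners built on $(\mathcal G,g^*)$ can be taught at expected cost $O(t\log^4(2t))$ on every instance space, with a constant depending only on $\mathcal G$.*
3. *Learners built on $(\mathcal G,g^*)$ can be taught on every finite instance space at an expected cost bounded by a function of $t$ alone.*

PROOF: A ladder in $\mathcal H$ maps to a ladder in $\mathcal G$, so (1) implies (2) by Theorem 6. Clearly (2) implies (3).

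Suppose (1) fails. Then $\mathcal G$ has arbitrarily long ladders on whose points $g^*$ is constant. Take $\mathcal X=[2k]^k$ and such a ladder of length $|\mathcal X|$. Given the secret of Example 1, let $\phi$ map the points of $\mathcal X$, in order of level, onto the points of this ladder. Each set $\{v:\ell(v)\ge j\}$ is then the error set of some $g\circ\phi$, and the target does not depend on the secret. By Theorem 1, teaching can cost $k/2$ while $t=1$. As $k$ is arbitrary, (3) fails. □

## 5. A matching lower bound on the number of examples

The three factors $\tau$, $d^*$ and $d$ entered our analysis separately: through the length of the lists, the size of the pool, and the size of the nets. We now show that one learner can make the teacher pay for all three.

**Theorem 11** *There are absolute constants $C,c'>0$ for which the following holds. Let $t\ge4$ and $C\lg(2\tau)\le d,d^*\le\tau$. There is a finite instance space on which every randomized teacher has expected cost at least*

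$$c'\,t\,\tau\,d\,d^*/\lg^4(2\tau)$$

*against some learner whose four parameters are at most $t,\tau,d,d^*$.*

### 5.1. The construction

Fix positive integers $a,k,q$, and put

$$n=akq,\qquad B=5n,\qquad\lambda=\lceil\lg B\rceil\ge3 .$$

The learner will hold out for $a$ phases of $kq$ examples each. The difficulty is to make its ladders only about as long as the *sum* $a+k+q$. We achieve this by attaching two scrambling bits to each point.

Let $Z=[B]^a$, $V=[B]^n$ and $\mathcal X=Z\times V\times\{0,1\}^2$, with target $h^*\equiv0$. The secret is a pair $(z^*,v^*)\in Z\times V$. A point $(z,v,b_1,b_2)$ has *type* $z$. Its *level* is the length of the longest common prefix of $v$ and $v^*$.

Hypotheses are indexed by the set $\Gamma$ of tuples $\gamma=(i,K,j,r)$ with

$$0\le i<a,\qquad K\subseteq[B],\ |K|<k,\qquad0\le j<n,\qquad r\in[q].$$

Call $(j,r)$ the *clock* of $\gamma$, and let $Q$ be the set of clocks. Then $|Q|\le B^2$ and $|\Gamma|\le B^{k+2}$.

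We use three tables that do not depend on the secret:

$$F:Z\times Q\to\{0,1\},\qquad G:Z\times\Gamma\to\{0,1\},\qquad\rho:\{(u,j):0\le u<j<n\}\to[q].$$

A point $(z,v,b_1,b_2)$ of level $u$ belongs to $\Delta_\gamma$ if it passes both of the following tests.

- *Type test.* The first $i$ coordinates of $z$ agree with $z^*$, and $z_{i+1}\notin K$. Moreover $b_1=F(z,(j,r))$ and $b_2=G(z,\gamma)$.
- *Level test.* Either $u\ge j$, or else $\rho(u,j)=r$.

The level test depends only on the level and the clock. The set $\Delta_\gamma$ depends on the secret only through $z_1^*,\dots,z_i^*$ and $v_1^*,\dots,v_j^*$.

The class $\mathcal H$ consists of $h^*$ and the indicators of those $\Delta_\gamma$ with $z^*_{i+1}\notin K$. Each of these sets contains one of the four points $(z^*,v^*,b_1,b_2)$, so these points form a teaching set.

### 5.2. Proof of Theorem 11

Put $\alpha=3a\lambda$.

**Lemma 12** *The tables can be chosen with these properties.*

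*(a) On any $\alpha$ distinct clocks, $F(z,\cdot)$ is constant for fewer than $5\lambda$ types $z$.*

*(b) On any $\alpha$ distinct elements of $\Gamma$, $G(z,\cdot)$ is constant for fewer than $7k\lambda$ types $z$.*

*(c) Given any $3q\lambda$ distinct levels and any $3q\lambda$ distinct clocks, one of these levels passes the level test of one of these clocks.*

PROOF: Parts (a) and (b) are Lemma 2 with $p=2$.

For (c), choose $\rho$ uniformly at random and put $m=3q\lambda$. Fix $m$ levels and $m$ clocks, and let $m_j$ be the number of these clocks with first entry $j$. If some chosen level $u$ and clock $(j,r)$ have $u\ge j$, that test passes. Otherwise all the tests fail with probability

$$\prod_j(1-m_j/q)^m\le e^{-m^2/q}=e^{-3\lambda m}.$$

There are at most $B^{3m}\le2^{3\lambda m}$ choices of levels and clocks, so a union bound finishes the proof. □

**Lemma 13** *For every secret, every ladder in $\mathcal H$ has length at most $6a\lambda+7k\lambda+30q\lambda^2$.*

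PROOF: Take a ladder with indices $\gamma_1,\dots,\gamma_m$ and points $x_1,\dots,x_m$. The indices are distinct, and we may assume $m>\alpha$. All the points lie in $\Delta_{\gamma_1}$, so the two bits of each are determined by its type. Ladder points of the same type therefore pass exactly the same type tests.

The points $x_p$ with $p\ge\alpha$ lie in all of $\Delta_{\gamma_1},\dots,\Delta_{\gamma_\alpha}$. By Lemma 12(b), they have fewer than $7k\lambda$ distinct types.

Let $m'$ be the first position such that $\gamma_1,\dots,\gamma_{m'}$ have $\alpha$ distinct clocks, or $m'=m$ if there is none. For each $p$ with $\alpha\le p<m'$, the point $x_p$ fails one of the tests of $\gamma_{p+1}$.

- Suppose it fails the type test. All later points lie in $\Delta_{\gamma_{p+1}}$, so $x_p$ is the last point of its type. This happens for fewer than $7k\lambda$ values of $p$.
- Suppose it fails the level test. It passes the level tests of $\gamma_1,\dots,\gamma_p$, so the clock of $\gamma_{p+1}$ is new. This happens for fewer than $\alpha$ values of $p$.

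Hence $m'\le2\alpha+7k\lambda$.

It remains to count the positions $p>m'$. Their points lie in $\alpha$ common error sets with distinct clocks. By Lemma 12(a), they have fewer than $5\lambda$ distinct types.

Fix one such type, and consider the sub-ladder formed by the positions $p>m'$ of that type. Its last point lies in all of its error sets. So all type tests within the sub-ladder are passed, and membership is decided by the level test alone. A ladder has distinct rows and distinct columns, so the levels in the sub-ladder are distinct, and so are the clocks. If its length were at least $6q\lambda$, its first $3q\lambda$ levels would fail the tests of its last $3q\lambda$ clocks. This contradicts Lemma 12(c). Therefore $m-m'\le5\lambda\cdot6q\lambda$. □

**Lemma 14** *Draw the secret uniformly. There is a learner such that, against any teacher, with probability at least $1/2$ it does not return $h^*$ before receiving $n$ examples. This holds even if the teacher sees its answer after every single example.*

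PROOF: For $j\le n$, assign the $j$th example to *phase* $i(j)=\lfloor(j-1)/(kq)\rfloor$. Call this example $(z,v,b_1,b_2)$ *lucky* if

$$z_{i(j)+1}=z^*_{i(j)+1}\qquad\text{or}\qquad v_j=v_j^* .$$

After a lucky example, or after $n$ examples, the learner returns $h^*$.

Suppose it has received $j<n$ examples, none lucky. They all have level below $j$. Let $i=i(j+1)$. Fewer than $kq$ of the examples belong to phase $i$, and each passes the level test of $(j,r)$ for exactly one $r$. The learner takes the least $r$ for which fewer than $k$ examples of phase $i$ pass. It lets $K$ be the set of values $z_{i+1}$ of those examples, and answers with $\gamma=(i,K,j,r)$.

No example was lucky, so $z_{i+1}^*\notin K$. The answer thus belongs to $\mathcal H$ and differs from $h^*$. It is also consistent. An example from an earlier phase disagrees with $z^*$ in one of the first $i$ coordinates. An example from phase $i$ either fails the level test or is excluded by $K$.

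To bound the chance of a lucky example, fix the teacher's coins and an index $j\le n$, and now write $i=i(j)$. Condition on $z_1^*,\dots,z_i^*$ and $v_1^*,\dots,v_{j-1}^*$. As long as the first $j-1$ examples are not lucky, these values determine all answers given before the $j$th example. They therefore determine the first $j$ examples.

Conditioning further on no earlier luck excludes fewer than $n$ values of $z^*_{i+1}$, and leaves $v_j^*$ uniform. So the $j$th example is the first lucky one with probability at most

$$\frac1{B-n}+\frac1B\le\frac1{2n}.$$

Summing over $j$ proves the lemma. □

Now take $\lfloor t/4\rfloor$ disjoint copies of the construction, with independent secrets. Extend each hypothesis by zero outside its own copy, and let the class be the union of the copies' classes. It has a teaching set of size at most $t$.

The learner follows Lemma 14 separately in each copy, and reports the answer of the first copy that has not yet returned $h^*$. Once the other secrets are fixed, the teacher and the other copies together act as a teacher for any one copy. The expected cost is therefore at least $\lfloor t/4\rfloor\,n/2$. By averaging, the same holds for some fixed choice of secrets.

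We next bound the other three parameters.

- A ladder lies within one copy, so Lemma 13 applies.
- A shattered set lies within one copy and is shattered by that copy's class. So the VC dimension is at most $\lg(|\Gamma|+1)\le4k\lambda$.
- Hypotheses on which every label pattern occurs share a positive point, so they come from one copy. The pattern of a point in that copy is determined by its type, level and bits, and all other points give the zero pattern. So the dual VC dimension is at most $\lg(4(n+1)B^a+1)\le3a\lambda$.

Finally, put $\lambda_0=\lceil\lg(5\tau^3)\rceil$ and choose

$$a=\Big\lfloor\frac{d^*}{20\lambda_0}\Big\rfloor,\qquad k=\Big\lfloor\frac d{20\lambda_0}\Big\rfloor,\qquad q=\Big\lfloor\frac\tau{100\lambda_0^2}\Big\rfloor .$$

These are positive if $C$ is large enough. Since $n\le\tau^3$, we have $\lambda\le\lambda_0$, and the three parameters are at most $\tau$, $d$ and $d^*$. Also $n=\Omega(\tau dd^*/\lambda_0^4)$. This proves Theorem 11.

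The theorem leaves a polylogarithmic gap to Theorem 6. It also does not cover $t\in\{2,3\}$, or the case where $d$ or $d^*$ is below $C\lg(2\tau)$.

## 6. An illustration: shrinking training sets

Dasgupta et al. applied their teacher to find a small part of a training set that yields the same classifier as the whole. For this task, Theorem 6 gives a guarantee that does not depend on the amount of data.

Suppose a learning algorithm returns the first consistent hypothesis in some fixed, unknown well-ordering of its class. Let $\mathcal X$ be a finite labeled data set that it can fit, and let $h^*$ be its output on all of $\mathcal X$. Let $t_A\ge1$ be the size of the smallest subset on which it returns $h^*$.

**Corollary 15** *The teacher of Figure 2 finds a subset of expected size $O(t_A\,\tau\,d\,d^*\log^4(2t_A\tau))$ on which the algorithm returns $h^*$.*

PROOF: On any subset, the algorithm returns $h^*$ or one of its predecessors, so we may discard all later hypotheses. Every predecessor errs somewhere on the optimal subset. That subset is therefore a teaching set for the remaining class, and $h^*$ is the only member with an empty error set. Apply Theorem 6. □

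For example, suppose each hypothesis is the indicator of the zero set of a function from an unknown $D$-dimensional vector space, such as the polynomials of bounded degree in hidden features. A threshold pattern of length $k$ gives a nonsingular triangular matrix of function values of order $k-1$, so $k\le D+1$. Hence $\tau,d,d^*=O(D)$. The subset found is within a factor $O(D^3\log^4(2t_AD))$ of the smallest possible, in expectation, however large the data set is.
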